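# Fixed Latency or Floating Latency? A Diffusion-Limit Capacity Region for Real-Time Wireless Video With Pauses and Skips

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a real-time video system gains by letting its playback latency vary over time. We work in the model of Hsieh, Liu and Hou, where periodic streams share an access point and all transmissions succeed independently with the same probability. That model fixes each client's latency. We let players pause and skip, and constrain only the mean total latency. For one client and any integer budget, we prove that a fixed latency exactly minimizes the interruption rate among all causal policies, at every load. For $N$ clients, we find the diffusion-limit capacity region of mean total latency, per-client interruption rates, and per-client rates of interruption *episodes*. It is achieved by tying the latency to the running minimum of the buffered video. In this limit, varying the latency helps if and only if some client limits its episodes. If the network is not over-loaded, the saving is at most $1/16$ of the latency, and two clients attain this constant. In over-load, with two or more clients, the latency can shrink by an arbitrarily large factor.

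## 1 Introduction

A live video player that runs out of data has two options. It can drop the late content and keep its distance from the live event. Or it can wait, fall further behind, and skip some content later. Under the second option, which is common in practice, the latency *floats*.

Hsieh, Liu and Hou [1] analyze the first option. Under a Brownian approximation, they characterize the interruption rates achievable when a latency budget is divided among the clients once and for all. This leaves open whether their capacity region is a limit of the network or only a limit of fixed-latency players.

We therefore ask: **if the budget applies only to the time average of the latency, how much larger is the capacity region?** The answer depends on how smoothness is measured. Ten isolated interruptions and one pause of ten frames have the same duration, but they form ten episodes and one episode, respectively. We treat both measures of quality of experience (QoE) together. For the equally reliable, memoryless links of [1], our contributions are:

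- We construct a potential function that bounds all causal rules for scheduling, pausing and skipping. For one client, it shows that fixed latency is exactly optimal for the interruption rate, at every load and every integer budget.
- For $N$ clients, we give a necessary and sufficient condition for requirements on mean total latency, interruptions and episodes to be feasible in the diffusion limit. We do the same for fixed latencies. Both are limit theorems for the packet system, with no ergodicity assumption on the policy.
- We give a family of policies that achieves the whole region. In heavy traffic, its limiting rule is to shed one packet of latency whenever the low-water mark of the buffers falls by two.
- We compare the two regions. In the heavy-traffic and under-loaded regimes, floating saves at most $1/16$ of the latency, and this is sharp. No such bound holds in over-load when $N\ge2$.

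Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 introduces the potential and treats one client. Sections 5 and 6 prove necessity and sufficiency. Section 7 compares the regions, Section 8 gives examples, and Section 9 concludes.

## 2 Related Work

**Real-time wireless video.** The closest work is [1], from which we take the network model and the total latency budget. Guo et al. [2] extend the Brownian approach to Markov channels and joint objectives with age of information. Both keep each latency constant, and neither counts episodes. We remove these two restrictions for the channel of [1].

**Adaptive playout.** The choice between discarding late data and delaying playback goes back to Naylor and Kleinrock [3]. Stone and Jeffay [4] adjust latency by monitoring the queue, and Moon et al. [5] compute bounds on the best delay adjustment for a given trace. Later schemes vary the playback speed [6] or combine this with frame dropping [7]. We are not aware of an earlier capacity region over all causal latency controls.

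**Interruption episodes.** Liang and Liang [8] and Luan et al. [9] relate the frequency of stalls to buffering thresholds. Singh and Kumar [10] penalize both outage time and outage periods in on-demand streaming. In a live stream, the latency also limits what the access point can send, which adds a second state variable.

**Techniques.** Lower bounds by test functions are standard in impulse control [11]. Boundaries that follow a running extremum recall the Azéma–Yor construction [12]. Our proof of log-concavity in Theorem 1 uses the classical exit identity for skip-free walks [13].

## 3 Model and Problem Formulation

### 3.1 Network and Channel Model

An access point (AP) serves $N$ clients in slotted time. At the end of slot $t$, client $n$ has $B_n(t)$ packets in its own buffer and $Q_n(t)$ packets at the AP. In each slot, the AP transmits one stored packet or a dummy. The transmission succeeds if $X_t=1$, where the $X_t$ are i.i.d. Bernoulli$(p)$ and $0<p<1$. The AP learns $X_t$ only after transmitting.

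### 3.2 Playback With Pauses and Skips

Client $n$ has an integer period $w_n=1/\lambda_n\ge2$. The end of every $w_n$-th slot is a *tick* of this client, at which three things happen in order:

1. A new packet arrives at the AP.
2. The client either plays one packet from its buffer or is *interrupted*. It may be interrupted even when its buffer is nonempty.
3. Any of its packets, in either buffer, may be discarded.

A *policy* makes all these decisions causally and may randomize. It also chooses the constants $Q_n(0)$, while $B_n(0)=0$. As in [1], the latency in packets is
$$\ell_n(t)=B_n(t)+Q_n(t).$$
It rises by one at each interruption and falls by one at each discard. A policy has *fixed latency* if every $\ell_n(t)$ is constant. This class contains the policies of [1] and also permits deliberate pauses.

An *episode* is a maximal run of interrupted ticks of one client. Let $D_n(t)$ and $K_n(t)$ count the interruptions and episodes of client $n$ up to time $t$. We write $B,Q,\ell,D,\lambda$ for sums over clients. A skip does not stop playback and is not an episode. Skips are still limited, because client $n$ discards at most $D_n(t)+\ell_n(0)$ packets by time $t$.

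### 3.3 Problem Formulation

The three metrics are
$$\bar\ell=\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E\,\ell(s),\qquad \bar D_n=\limsup_{t\to\infty}\frac{\mathbb E D_n(t)}t,\qquad \bar K_n=\limsup_{t\to\infty}\frac{\mathbb E K_n(t)}t .$$

For the diffusion limit, fix $N$ and the periods, with $\lambda<1$. Consider systems indexed by $k\to\infty$ with
$$p=\lambda+\mu/k .$$
The cases $\mu=0$, $\mu>0$ and $\mu<0$ are the heavy-traffic, under-loaded and over-loaded regimes.

**Definition 1 (Capacity region).** Let $L,\delta_n\in(0,\infty)$ and $\nu_n\in(0,\infty]$. The tuple $(L,(\delta_n,\nu_n)_{n\le N})$ is *feasible* if some sequence of policies satisfies, for all $n$,
$$\limsup_{k\to\infty}\bar\ell/k\le L,\qquad \limsup_{k\to\infty}k\bar D_n\le\delta_n,\qquad \limsup_{k\to\infty}k^2\bar K_n\le\nu_n .$$
It is *feasible with fixed latency* if these policies can be chosen to have fixed latency.

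Every played packet must be delivered, so feasibility forces $\sum_n\delta_n\ge-\mu$. **We assume throughout that $\sum_n\delta_n>-\mu$.** This is automatic when $\mu\ge0$.

## 4 Characterization of Playback With Floating Latency

### 4.1 A Potential Function

Let $\mathbb S$ be $[0,\infty)$ or $\{0,1,2,\dots\}$. In the second case, $\int_a^b$ means $\sum_{j=a}^{b-1}$. In both cases, $\int_b^a=-\int_a^b$.

Let $\tau:\mathbb S\to[0,\infty)$ be continuous, positive away from $0$, and log-concave. Then $\tau(j-d)/\tau(j)$ is nondecreasing in $j\ge d$. Fix a real $\gamma$. With $j,r,q,m,b,\ell\in\mathbb S$ and $b\le\ell$, define
$$T(q)=\int_0^q\tau(j)\,dj,\qquad \Psi(z)=\max_{r}\tau(r)(z-r)^+,\qquad \Phi(m)=\int_0^m\Psi(\gamma-m+j)\,dj,$$
$$f(j,\ell)=\max_{r\le j}\tau(r)(\gamma-\ell+j-r)^+,\qquad V(b,\ell)=\int_{\ell-b}^{\ell}f(j,\ell)\,dj .$$
The function $\Phi$ is nondecreasing and bounded.

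In our applications, $\tau(q)$ is the mean time the AP backlog needs to climb one unit from level $q$. One may read $V(b,\ell)$ as the best reward collected before a buffer of size $b$ empties, when reward accrues at rate $\gamma$ minus the latency.

**Lemma 1.**

(a) $V$ is nondecreasing in each argument, and $0\le V\le\Phi(\infty)$.

(b) $V(b+m,\ell+m)\le V(b,\ell)+\Phi(m)$.

(c) Let $q=\ell-b$ satisfy $\tau(q)>0$, and put $g=f(q,\ell)/\tau(q)$. Then $g\ge(\gamma-\ell)^+$, and for every $b'\le\ell$ in $\mathbb S$,
$$V(b,\ell)-V(b',\ell)\ge g\,\big(T(\ell-b')-T(q)\big).$$

*Proof.* (a) Monotonicity in $b$ follows from $f\ge0$. Also,
$$V(b,\ell)=\int_0^b\max_{r\le\ell-b+u}\tau(r)(\gamma-b+u-r)^+\,du,$$
which is nondecreasing in $\ell$ and at most $\Phi(b)$.

(b) Split the integral for $V(b+m,\ell+m)$ at $j=\ell$. Below $\ell$, use $f(j,\ell+m)\le f(j,\ell)$. From $\ell$ on, use $f(j,\ell+m)\le\Psi(\gamma-\ell-m+j)$.

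(c) The ratio
$$\frac{f(j,\ell)}{\tau(j)}=\max_{0\le d\le j}(\gamma-\ell+d)^+\frac{\tau(j-d)}{\tau(j)}$$
is nondecreasing in $j$, and $d=0$ gives the bound on $g$. Hence $f(j,\ell)\ge g\tau(j)$ for $j\ge q$, and the reverse inequality holds for $j\le q$. Integrate from $q$ to $\ell-b'$. ∎

### 4.2 Fixed Latency Is Exactly Optimal for One Client

Let $N=1$, let $Y\sim\mathrm{Bin}(w_1,p)$, and put $a_i=\mathbb P(Y=i)$. Define $\tau_\circ(0)=1$ and
$$a_0\tau_\circ(q)=1+\sum_{i=1}^{q-1}\mathbb P(Y>i)\,\tau_\circ(q-i),\qquad q\ge1. \tag{1}$$

**Theorem 1.** *Let $N=1$ and $0<p<1$, and let $j\ge0$ be an integer. Every policy with $\bar\ell\le j$ has $\bar D_1\ge\lambda_1/\tau_\circ(j)$. Equality holds for the policy with fixed latency $j$ that transmits and plays whenever it can.*

*Proof.* Subtracting (1) at $q$ from (1) at $q+1$ gives $\tau_\circ(q)=\sum_{i=0}^qa_i\tau_\circ(q+1-i)$ for $q\ge1$. By optional stopping, $\tau_\circ(q)/\tau_\circ(q+1)$ is therefore the probability that a walk with steps $1-Y$, started at $q$, reaches $q+1$ before $(-\infty,0]$. This probability is nondecreasing in $q$, less than $1$, and at least $a_0=\tau_\circ(0)/\tau_\circ(1)$. So $\tau_\circ$ is log-concave, and $1/\tau_\circ$ is strictly decreasing and convex.

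Take $\tau=\tau_\circ$ in Section 4.1. Its definition says that
$$\mathbb E\,T\big((q-Y)^++1\big)=T(q)+1,\qquad q\ge0. \tag{2}$$
Under the fixed-latency policy, the backlog moves from $q$ to $\min\{j,(q-Y)^++1\}$ between ticks. The truncation acts exactly at interruptions, and it lowers $T$ by $\tau_\circ(j)$. Averaging (2) gives $1/\tau_\circ(j)$ interruptions per tick.

Now take any policy, with state $(B,Q)$ just after a tick. Let $Y$ count the successful slots in the next period, and let $I$ indicate an interruption at its end. Put $b'=B+\min\{Y,Q\}$. The new state satisfies
$$B_{\rm new}+1\le b'+I,\qquad \ell_{\rm new}\le\ell+I.$$
Since $\ell+1-b'=(Q-Y)^++1$, Lemma 1 and (2) give, conditionally on the past,
$$\mathbb E\,V(B_{\rm new}+1,\ell_{\rm new}+1)\le V(B+1,\ell+1)-(\gamma-1-\ell)+\Psi(\gamma-1)\,\mathbb E I .$$
Averaging, with $z=\gamma-1$, yields $z-\bar\ell\le\Psi(z)\,w_1\bar D_1$.

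Choose $z$ and $C>0$ so that the line $r\mapsto(z-r)/C$ meets $1/\tau_\circ$ at $j$ and $j+1$. Convexity gives $\Psi(z)=C$. Hence $w_1\bar D_1\ge(z-j)/C=1/\tau_\circ(j)$. ∎

## 5 The Diffusion Limit

### 5.1 Two Latency Thresholds

From now on, let $\sigma^2=\lambda(1-\lambda)$, $\theta=2\mu/\sigma^2$, $\mathbb S=[0,\infty)$, and
$$\tau(q)=\frac{e^{\theta q}-1}{\mu}\quad(\mu\ne0),\qquad \tau(q)=\frac{2q}{\sigma^2}\quad(\mu=0).$$
The function $\tau/\tau'$ equals $(1-e^{-\theta q})/\theta$, or $q$ when $\mu=0$. It is strictly increasing, so $\tau$ is log-concave. For $z>0$, the maximum defining $\Psi(z)$ is attained only at the root $r=q^*(z)$ of
$$r+\tau(r)/\tau'(r)=z. \tag{3}$$
Set $q^*(z)=0$ for $z\le0$.

The clients' requirements enter through one measure. Put $m_n=\delta_n/\nu_n$ and
$$M=\sum_n\delta_n\,\mathrm{Unif}[0,m_n],$$
where $\mathrm{Unif}[0,0]$ is the unit mass at $0$. Define $L_{\rm float}$ and $L_{\rm fix}$ by
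$$L_{\rm float}=\sup_{\gamma>0}\Big\{\gamma-\int\Psi(\gamma-x)\,M(dx)\Big\},\qquad \int\tau\big((L_{\rm fix}-x)^+\big)M(dx)=1, \tag{4}$$
and define $\gamma^*$ by $\int\tau(q^*(\gamma^*-x))\,M(dx)=1$. The equations for $L_{\rm fix}$ and $\gamma^*$ have unique positive roots. Indeed, their left sides increase strictly and continuously from $0$ to $\tau(\infty)\sum_n\delta_n>1$.

**Lemma 2.** *If $q(x)\ge0$ and $\int\tau(q(x))\,M(dx)=1$, then*
$$L_{\rm float}\le\int(x+q(x))\,\tau(q(x))\,M(dx).$$
*Equality holds if and only if $q(x)=q^*(\gamma^*-x)$ for $M$-almost every $x$.*

*Proof.* Integrate $\Psi(\gamma-x)\ge\tau(q(x))(\gamma-x-q(x))$. At $\gamma=\gamma^*$, this inequality is tight exactly when $q(x)=q^*(\gamma^*-x)$. This also shows that $\gamma^*$ attains the supremum in (4). ∎

We call
$$y^*(x)=x+q^*(\gamma^*-x),\qquad 0\le x<\gamma^*,$$
the *optimal latency profile*. By (3), it is strictly increasing, and $x<y^*(x)\le y^*(0)+x$.

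### 5.2 A Necessary Condition

**Theorem 2.** *A feasible tuple has $L\ge L_{\rm float}$. A tuple that is feasible with fixed latency has $L\ge L_{\rm fix}$.*

The proof, in Appendix A.1, applies Lemma 1 to the total buffer over windows of about $k^{5/4}$ slots. On this scale, the time an episode takes is negligible, and Lemma 1(b) bounds its effect.

## 6 A QoE-Optimal Family of Policies

### 6.1 The Policy

The policy has the following parameters:

- finite positive numbers $m_n,\nu_n$, and positive shares $\beta_n$ that sum to $1$;
- a continuous nondecreasing profile $y$ on $[0,\max_nm_n]$ with $x<y(x)\le y(0)+x$;
- a step $\eta>0$.

For $x>0$, let $[x]$ be the largest multiple of $\eta$ strictly below $x$. We take $\eta$ small enough that $y([x])-x$ is bounded below by a positive constant. A *frame* consists of $P=\mathrm{lcm}(w_1,\dots,w_N)$ slots. Put $h=\lceil\sqrt k\rceil$ and $H=N(h+P)$.

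> **Low-Water-Mark Policy (LWM).**
>
> 1. *Initialization.* Client $n$ starts at its base latency $\lfloor\beta_nky(0)\rfloor$.
> 2. *Scheduling.* In each slot, serve a client with the smallest $B_n$ among those with $Q_n>0$.
> 3. *Pausing.* At each frame boundary with no unfinished pause, check $B$. If $B\le H$, start a new *cycle*: draw a client $n$ with probability proportional to $\nu_n$, pause it for $\lceil km_n/(\lambda_nP)\rceil$ frames, and set the mark $x=m_n$. If $B>H$, replace $x$ by $\min\{x,(B-H)/k\}$. Clients that are not paused play.
> 4. *Skipping.* The target of the drawn client is its base latency plus $\lfloor k(y([x])-y(0))\rfloor$. Every other client's target is its base latency. Discard a new packet if keeping it would leave its client's latency above target at the end of the tick.

These rules are run on *signed* counters, so a play may make $B_n$ negative. The physical buffers hold $B_n^+$ and $\ell_n-B_n^+$ packets. A transmission to a client with $B_n<0$ is a dummy. A play that ends with $B_n<0$ is physically an *unplanned* interruption together with one extra discard at the AP. The physical latency therefore equals $\ell_n$.

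### 6.2 Proof of QoE-Optimality

**Theorem 3.** *Form $M$ from the parameters of LWM, with $\delta_n=\nu_nm_n$, and let $\Theta=\int\tau(y([x])-x)\,M(dx)$. Under LWM, as $k\to\infty$,*
$$k\bar D_n\to\frac{\delta_n}\Theta,\qquad \limsup k^2\bar K_n\le\frac{\nu_n}\Theta,\qquad \frac{\bar\ell}k\to\frac1\Theta\int y([x])\,\tau(y([x])-x)\,M(dx).$$

The proof, in Appendix A.2, shows that unplanned interruptions are negligible and then computes the mean time spent at each level of the mark. Theorems 2 and 3 together give the capacity region.

**Theorem 4.** *Suppose $\sum_n\delta_n>-\mu$. A tuple is feasible if and only if $L\ge L_{\rm float}$. It is feasible with fixed latency if and only if $L\ge L_{\rm fix}$.*

*Proof.* Necessity is Theorem 2. For sufficiency, take a small $\kappa>0$. Let $m_n'$ be the point of $[\kappa,\gamma^*-\kappa]$ nearest to $m_n$, and put $\nu_n'=\min\{\nu_n,\delta_n/m_n'\}$. Then $\nu_n'\le\nu_n$ and $\nu_n'm_n'\le\delta_n$. As $\kappa\to0$, the corresponding measure $M'$ satisfies $\int G\,dM'\to\int G\,dM$ for every continuous $G$ that vanishes on $[\gamma^*,\infty)$.

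Run LWM with parameters $m_n',\nu_n'$ and profile $y^*$. Let $\eta\to0$ and then $\kappa\to0$. In Theorem 3, $\Theta\to1$ by the definition of $\gamma^*$, and the limiting latency tends to $L_{\rm float}$ by Lemma 2. A diagonal sequence of these policies proves feasibility.

For fixed latency, replace $\gamma^*$ by $L_{\rm fix}$ and use the constant profile $y=L_{\rm fix}$. LWM then keeps every $\ell_n$ constant. ∎

**Remark 1.** If every $\nu_n=\infty$, both conditions become $\sum_n\delta_n\ge1/\tau(L)$. In heavy traffic, the right side is $\sigma^2/(2L)$, the law found in [1] under Brownian approximation. Thus that law also binds all floating-latency policies.

## 7 How Much Latency Can Floating Save?

In heavy traffic, $\Psi(z)=(z^+)^2/(2\sigma^2)$ and $q^*(z)=z^+/2$. Substituting into (4) gives the following.

**Corollary 1.** *Let $\mu=0$. Then $y^*(x)=(\gamma^*+x)/2$, and a tuple is feasible if and only if*
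$$6\sigma^2(\gamma-L)\le\sum_n\nu_n\Big[\gamma^3-\big((\gamma-\delta_n/\nu_n)^+\big)^3\Big]\quad\text{for all }\gamma>0,$$
*where a term with $\nu_n=\infty$ is read as $3\delta_n\gamma^2$. For one client with requirement $(\delta,\nu)$,*
$$L_{\rm float}=\begin{cases}\dfrac{\sigma^2}{2\delta}+\dfrac{\delta}{2\nu}-\dfrac{\delta^3}{24\sigma^2\nu^2},&\delta^2\le2\sigma^2\nu,\\[2mm]\sqrt{8\sigma^2/(9\nu)},&\text{otherwise,}\end{cases}\qquad L_{\rm fix}=\begin{cases}\dfrac{\sigma^2}{2\delta}+\dfrac{\delta}{2\nu},&\delta^2\le\sigma^2\nu,\\[2mm]\sqrt{\sigma^2/\nu},&\text{otherwise.}\end{cases}$$

We now compare the thresholds in all three regimes.

**Theorem 5.** *Consider requirements with $\sum_n\delta_n>-\mu$.*

(i) *$L_{\rm float}\le L_{\rm fix}$, with equality if and only if every $\nu_n=\infty$.*

(ii) *If $\mu\ge0$, then $L_{\rm float}\ge\frac{15}{16}L_{\rm fix}$. For $\mu=0$ and every $N\ge2$, some requirements give equality.*

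(iii) *If $\mu<0$ and $N\ge2$, the infimum of $L_{\rm float}/L_{\rm fix}$ over all requirements is $0$.*

*Proof.* (i) Apply Lemma 2 with $q(x)=(L_{\rm fix}-x)^+$. If some $\nu_n$ is finite, then $M$ has positive density near $0$. Equality would force $y^*$ to be constant there, which it is not. If every $\nu_n=\infty$, then $M$ is a point mass. The constraint in Lemma 2 determines $q(0)$, so equality holds.

(ii) Multiplying $\tau$ by a constant and dividing $M$ by the same constant changes neither threshold. So take $\tau(q)=(e^{\theta q}-1)/\theta$, or $\tau(q)=q$ if $\theta=0$, on all of $\mathbb R$. This function is convex. Put
$$L=L_{\rm fix},\qquad z_0=L/2,\qquad c=\tau(z_0)/\tau'(z_0)\le z_0.$$
Direct calculation gives $\tau(r)-c\tau'(r)=\tau(r-z_0)$.

Let $\rho(z)=\tau(z)/z$ for $z>0$ and $\rho(z)=1$ otherwise, so that $\rho$ is nondecreasing. Let $\Delta(z)=(z-z_0)^2/4$ for $z\ge0$ and $\Delta(z)=((z+z_0)^+)^2/4$ for $z<0$. We claim that
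$$\Psi(z+c)-c\,\tau(z^+)\le\rho(z)\Delta(z). \tag{5}$$

For $z,r\ge0$, convexity gives $\tau(z)\ge\tau(r)+\tau'(r)(z-r)$, and hence
$$\tau(r)(z+c-r)-c\tau(z)\le(z-r)\,\tau(r-z_0).$$
The right side is positive only when $r$ lies strictly between $z$ and $z_0$. In that case $\tau(r-z_0)/(r-z_0)\le\rho(z)$ and $(z-r)(r-z_0)\le\Delta(z)$. This proves (5) for $z\ge0$.

For $z<0$, put $s=(1+z/c)^+\le(1+z/z_0)^+$. Convexity gives $\tau(sr)\le s\tau(r)$. Together with the case $z=0$, this yields
$$\Psi(z+c)=\Psi(sc)\le s^2\Psi(c)\le s^2z_0^2/4\le\Delta(z),$$
which completes the proof of (5).

Take $\gamma=L+c$ in (4). By (5) and the equation for $L_{\rm fix}$,
$$L_{\rm float}\ge L-\int\rho(L-x)\Delta(L-x)\,M(dx)=\frac{15}{16}L+\int G(x)\,\rho(L-x)\,M(dx),$$
where
$$G(x)=\frac L{16}(L-x)^+-\Delta(L-x)=\begin{cases}x(3L-4x)/16,&0\le x\le L,\\ -\big((3L/2-x)^+\big)^2/4,&x>L.\end{cases}$$
The function $G$ vanishes at $0$, is nonnegative up to $3L/4$, and is nonpositive afterwards. Its integral over $[0,\infty)$ is $L^3/96-L^3/96=0$. The measure $\rho(L-x)M(dx)$ consists of a possible atom at $0$ and a nonincreasing density $\omega$. Therefore $\int G\omega\,dx\ge\omega(3L/4)\int G\,dx=0$, and the bound follows.

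For equality, let $\mu=0$. Give the first $N-1$ clients $\nu_n=\infty$ and $\sum_{n<N}\delta_n=\sigma^2/6$. Give the last client $(\delta_N,\nu_N)=(\sigma^2,2\sigma^2/3)$. Then $L_{\rm fix}=1$ and $\gamma^*=3/2$, so
$$L_{\rm float}=\gamma^*-(\gamma^*)^2/12-(\gamma^*)^3/9=15/16.$$

(iii) Return to the original normalization, in which $\tau<\tau(\infty)=1/|\mu|$. Fix $\epsilon\in(0,1)$ and $R>0$. Give the first $N-1$ clients $\nu_n=\infty$ and $\sum_{n<N}\delta_n=(1-\epsilon)|\mu|$. Let $\delta_N=2\epsilon|\mu|$ and $m_N=2R$.

Since $M([0,R])=|\mu|$, we have $L_{\rm fix}>R$. Apply Lemma 2 with the constant $q_\epsilon$ that solves $(1+\epsilon)|\mu|\tau(q_\epsilon)=1$. This gives $L_{\rm float}\le q_\epsilon+2\epsilon R$. Let $R\to\infty$ and then $\epsilon\to0$. ∎

## 8 Numerical Examples

The table evaluates the formulas of Section 7 in heavy traffic. Requirements are in units of $\sigma^2$, and every row has $L_{\rm fix}=1$.

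| Requirements $(\delta_n,\nu_n)$ | Binding constraints under floating latency | $L_{\rm float}$ |
|---|---|---|
| $(1/2,\infty)$ | interruptions | $1$ |
| $(1,1)$ | interruptions and episodes | $23/24\approx0.958$ |
| $(2,1)$ | episodes | $\sqrt{8/9}\approx0.943$ |
| $(1/6,\infty)$ and $(1,2/3)$ | interruptions of client 1, episodes of client 2 | $15/16\approx0.938$ |

The extremal example pairs a client that tolerates many short interruptions with one that prefers rare, long pauses.

## 9 Conclusion

On equally reliable, memoryless links, the fixed latency assumed in [1] costs nothing when only interruptions are counted. This holds exactly for one client with an integer budget, and in the diffusion limit for many clients. Once episodes are counted, fixed latency is strictly suboptimal in that limit, and it is optimal to follow the low-water mark of the buffers. The saving is at most $1/16$ unless the network is over-loaded. Unequal links, channels with memory, and separate mean-latency budgets for each client are not covered here.

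## Appendix

Throughout, $k$ is large, and constants do not depend on $k$ or $t$. Put
$$Z(t)=\sum_{s\le t}(X_s-\lambda),\qquad \varphi(t)=\sum_n(\lambda_nt-\lfloor\lambda_nt\rfloor)\in[0,N).$$
The total number of ticks by time $t$ is $\lambda t-\varphi(t)$. We use the maximal form of Hoeffding's inequality [14]:
$$\mathbb P\Big(\max_{u\le j}\Big|\sum_{s\le u}(X_s-p)\Big|\ge a\Big)\le2e^{-2a^2/j}. \tag{6}$$

We also need a version of $\tau$ that is exact for the $k$-th system. If $\mu=0$, let $\tau_k=\tau$. Otherwise, let $\theta_k$ be the nonzero root of $\mathbb E e^{\theta_k(\lambda-X_1)}=1$, and let $\tau_k(q)=k(e^{\theta_kq}-1)/\mu$. Each $\tau_k$ is increasing and log-concave on $[0,\infty)$. Expanding the moment generating function gives $k\theta_k\to\theta$, so $\tau_k(kq)/k\to\tau(q)$ locally uniformly. Direct calculation shows that $T_k(q)=\int_0^q\tau_k$ satisfies
$$\mathbb E\,T_k(q+\lambda-X_1)=T_k(q)+1\qquad\text{for all real }q. \tag{7}$$

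### A.1 Proof of Theorem 2

Take policies that achieve the tuple, and fix $\gamma>0$. Let $V,\Psi_k,\Phi_k$ be the functions of Section 4.1 for $\tau_k$ and $k\gamma$. Then $\Psi_k(kz)/k^2\to\Psi(z)$ locally uniformly. The function $\Phi_k(m)=\int_0^m\Psi_k(k\gamma-x)\,dx$ is concave, nondecreasing and subadditive, and $\Phi_k(\infty)=O(k^3)$.

**Step 1: one window.** Put $J=\lceil k^{5/4}\rceil$ and $A=k^{3/4}$, and pad the state:
$$b(t)=B(t)-\varphi(t)+A+N,\qquad l(t)=\ell(t)+2A+N.$$
Both $b(t)$ and $l(t)-b(t)$ are at least $A$. Write $V_t=V(b(t),l(t))$ and $m(t)=D(t+J)-D(t)$. Under any policy,
$$b(t+J)\le b(t)+Z(t+J)-Z(t)+m(t),\qquad l(t+J)\le l(t)+m(t).$$

Let $S$ be the first $u$ with $|Z(t+u)-Z(t)|\ge A-1$, capped at $J$. Let $\zeta=Z(t+S)-Z(t)$. Then $|\zeta|\le A$, so $0\le b(t)+\zeta\le l(t)$. By (6), $\mathbb P(S<J)\le\epsilon_k:=2e^{-k^{1/4}}$. Parts (a) and (b) of Lemma 1 give
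$$V_{t+J}\le V(b(t)+\zeta,l(t))+\Phi_k(m(t))+\Phi_k(\infty)\mathbf 1\{S<J\}.$$

The pair $(S,\zeta)$ is independent of the history up to $t$. By (7) and optional stopping,
$$\mathbb E\,T_k(q-\zeta)-T_k(q)=\mathbb ES\ge(1-\epsilon_k)J$$
for every $q$. Lemma 1(c) now yields
$$(1-\epsilon_k)J\,\mathbb E[k\gamma-l(t)]\le\mathbb E[V_t-V_{t+J}]+\mathbb E\,\Phi_k(m(t))+\epsilon_k\Phi_k(\infty). \tag{8}$$

**Step 2: charging the episodes.** Fix a horizon $t_1$, and truncate all episodes there. Let $w=\max_nw_n$. An episode of $j$ ticks meets at most $J+jw$ of the windows $(t,t+J]$. Subadditivity and monotonicity give
$$\sum_{t=0}^{t_1-J}\Phi_k(m(t))\le J\sum_{\text{episodes}}\Phi_k(\text{number of ticks})+w\,\Phi_k(\infty)D(t_1).$$
For the episodes of client $n$, bound $\Phi_k$ by its tangent at $km_n$. That is, $\Phi_k(j)\le\alpha_n+\alpha_n'j$, where
$$\alpha_n'=\Psi_k(k\gamma-km_n)\ge0,\qquad \alpha_n=\Phi_k(km_n)-km_n\alpha_n'\ge0.$$
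Sum (8), divide by $Jt_1$, and let $t_1\to\infty$. Since $V$ is bounded,
$$(1-\epsilon_k)(k\gamma-\bar\ell-2A-N)\le\sum_n(\alpha_n\bar K_n+\alpha_n'\bar D_n)+\Phi_k(\infty)\Big(\frac wJ\sum_n\bar D_n+\epsilon_k\Big).$$

**Step 3: the limit.** The last term is $O(k^{3/4})$. Divide by $k$ and let $k\to\infty$. If $\nu_n<\infty$, the upper limit of the $n$-th summand is at most $\nu_n\int_0^{m_n}\Psi(\gamma-x)\,dx$. If $\nu_n=\infty$, then $\alpha_n=0$, and the upper limit is at most $\delta_n\Psi(\gamma)$. Thus $\gamma-L\le\int\Psi(\gamma-x)\,M(dx)$ for every $\gamma>0$, and $L\ge L_{\rm float}$.

**Step 4: fixed latency.** Now $l(t)=l$ is constant. Fix $L'>L$, so that $l\le kL'$ for large $k$. Use instead
$$V(b)=T_k(l)-T_k(l-b),\qquad \Phi_k(m)=\int_0^m\tau_k\big((kL'-x)^+\big)dx.$$
Then $V$ is nondecreasing and $0\le V\le\Phi_k(\infty)=O(k^2)$. Since $\tau_k$ is increasing, $\Phi_k$ is concave and $V(\min\{b+m,l\})\le V(b)+\Phi_k(m)$. The inequality displayed in Lemma 1(c) holds with $g=1$.

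Steps 1 and 2 therefore apply with $1$ in place of $k\gamma-l(t)$, and the error term is $O(k^{-1/4})$. Letting $k\to\infty$ gives $1\le\int\tau((L'-x)^+)M(dx)$. Let $L'\downarrow L$ to obtain $L\ge L_{\rm fix}$. ∎

### A.2 Proof of Theorem 3

Here $B_n$ denotes the signed counter, and discards are those of rule 4. Every latency is $O(k)$ and is at least its base value, which exceeds $h$.

**Lemma 3.** *Under LWM, $\limsup_{t\to\infty}\mathbb P(\min_nB_n(t)<0)\le Ce^{-c\sqrt k}$ for some constants $C,c>0$.*

*Proof.* Let $W=\sum_n(h-B_n)^+$. A client with $B_n<h$ has $Q_n>0$. So whenever $W>0$, a successful slot lowers $W$ by one. Thus
$$W(t)\le(W(t-1)-X_t)^++r_t,$$
where $r_t\le N$ counts the clients that play at time $t$ from a counter of at most $h$.

In every frame, some client contributes nothing to $r_t$. Either a client is paused, or $B>H$ at the start of the frame and some counter exceeds $h+P$. With $\lambda_0=\min_n\lambda_n$, it follows that
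$$\sum_{s<u\le t}r_u\le(\lambda-\lambda_0)(t-s)+2P.$$
Iterating the recursion gives
$$W(t)\le\max\Big\{Nh+\sum_{u\le t}(r_u-X_u),\ \ N+\max_{s\le t}\sum_{s<u\le t}(r_u-X_u)\Big\}.$$

For large $k$ we have $p\ge\lambda-\lambda_0/2$, so the first entry tends to $-\infty$ almost surely. Put $h'=h-N-2P$. By (6), the second entry exceeds $h$ with probability at most
$$\sum_{j\ge1}2e^{-2(h'+j\lambda_0/2)^2/j}\le Ce^{-2\lambda_0h'}.$$
A negative counter implies $W>h$, which proves the lemma. ∎

**Lemma 4.** *Suppose that $Q=u$ at a frame boundary, and that from then on the AP follows rule 2 and discards nothing. Let $u\le v=O(k)$, and let $S$ be the time until the first frame boundary with $Q\ge v$. Then $\mathbb ES=T_k(v)-T_k(u)+O(k)$.*

*Proof.* The process $\tilde Q=Q+\varphi$ has increments $\lambda-X_t+I_t$, where $I_t=X_t\mathbf 1\{Q(t-1)=0\}$. Up to time $S$, it stays in $[0,v+P+N]$. For any truncation $S'=\min\{S,s\}$, taking expectations of the increments gives
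$$\mathbb E\sum_{t\le S'}I_t\le O(k)+|\mu|\,\mathbb ES'/k.$$
When $I_t=1$, this extra increment occurs within $[-1,N+1]$, so it changes $T_k(\tilde Q)$ by $O(1)$. By (7),
$$\mathbb E\,T_k(\tilde Q(S'))-T_k(u)=(1+O(1/k))\,\mathbb ES'+O(k).$$
The left side is $O(k^2)$, so $\mathbb ES=O(k^2)$. Let $s\to\infty$. Finally, $\tilde Q(S)=v+O(1)$ and $\tau_k=O(k)$ in this range. ∎

We now analyze one cycle. After its pause, a cycle passes through *stages*. Stage $i$ is the period with $[x]=i\eta$, and it ends at the first frame boundary with $B\le H+ki\eta$.

**Step 1: a uniform bound.** A pause of client $n$ lasts at least $km_n$ ticks, and $y([m_n])-y(0)\le m_n$. So no latency is below its target when the pause ends. Targets do not increase during the rest of the cycle, and a playing client above target sheds one packet per tick.

Hence, after a *settling period* of $C_0k$ frames for a suitable constant $C_0$, either the stage is over or all latencies equal their targets. In the second case, nothing more is discarded in that stage, and Lemma 4 applies. The number of stages is bounded. So the expected remaining length of a cycle is $O(k^2)$, given any history.

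**Step 2: good cycles.** Call a cycle *good* if it starts with $B\ge0$. Condition on the history at the start of a good cycle and on the drawn client $n$.

By (6), with probability $1-o(1)$, the process $Z$ moves by at most $k^{3/4}$ during the pause. On this event, after $j\le km_n+P$ paused ticks,
$$B\le j+o(k),\qquad \ell\ge\min\{ky(0)+j,\ ky([m_n])\}-O(1).$$
Thus $Q=\ell-B$ stays positive, no success is wasted, and the pause ends with $B=km_n+o(k)$. Since $B$ falls by less than $P$ per frame, the cycle then visits every stage $i$ with $i\eta<m_n$. It enters stage $i$ with $B=ku_i+o(k)$, where $u_i=\min\{(i+1)\eta,m_n\}$.

In stage $i$, the total target is $ky(i\eta)+O(1)$, and $y(i\eta)>u_i>i\eta$. By the same use of (6), with probability $1-o(1)$ the backlog stays positive and $B$ moves by $o(k)$ during the settling period. The rest of the stage is then a passage of $Q$ from $k(y(i\eta)-u_i)+o(k)$ to $k(y(i\eta)-i\eta)+o(k)$.

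By Step 1, the exceptional events contribute $o(k^2)$ to the expected length. By Lemma 4, the expected length of stage $i$ is therefore
$$k^2\int_{i\eta}^{u_i}\tau(y(i\eta)-x)\,dx+o(k^2).$$
Pauses and settling periods take $O(k)$ slots in total. Sum over the stages and average over $n$, writing $\nu=\sum_n\nu_n$. Uniformly over its starting history, a good cycle satisfies
$$\mathbb E[\text{length}]=\frac{k^2}\nu(\Theta+o(1)),\qquad \mathbb E\sum_{t\in\text{cycle}}\ell(t)=\frac{k^3}\nu\Big(\int y([x])\,\tau(y([x])-x)\,M(dx)+o(1)\Big). \tag{9}$$

**Step 3: long-run averages.** Consider the cycles that start before time $t$. By Step 1, their expected total length lies between $t$ and $t+O(k^2)$. By Lemma 3, the expected number of them that are not good is at most $Cte^{-c\sqrt k}+o(t)$ as $t\to\infty$. Each of those has conditional expected length $O(k^2)$ and latency sum $O(k^3)$.

Summing conditional expectations over cycles, the first part of (9) shows that cycles start at rate $(\nu/\Theta+o(1))/k^2$. The second part then gives the stated limit of $\bar\ell/k$.

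Client $n$ is drawn with probability $\nu_n/\nu$. Each of its pauses adds $km_n+O(1)$ interruptions and at most one episode. By Lemma 3, unplanned interruptions add at most $Ce^{-c\sqrt k}=o(k^{-2})$ to each of $\bar D_n$ and $\bar K_n$. This gives the remaining two claims. ∎
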